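# The Price of a Shared Latent Space in Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous agents can align their representations with a separate isometry on every edge of a network sheaf, or with one isometry per agent into a shared latent space. We determine how much the second choice loses. For $N$ agents with latent dimensions at most $d$, the worst-case ratio between the two optimal gluing penalties is $\Theta(N)$ when the shared space has dimension $d$. It is $\Theta(\log N)$ in dimension $d+1$, for $N\ge d$. In dimension $d+k$ with $k\ge2$, it stays bounded as the network grows, and its supremum is $\Theta(\log(2+d/k))$. All constants are absolute, with no assumption on the graph or on the conditioning of the representations. For $k\ge 2$, the optimal order is attained without communication: each agent computes its embedding from its own pilots and a public random seed.

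## 1 Introduction

Independently trained encoders often carry similar information in incompatible coordinates. The usual remedy is to map them all into one latent space. Sheaf-based federated representation learning (SFRL), introduced by D'Acunto et al. (2026), instead fits a Procrustes map on every edge of a communication graph and penalizes the residuals on shared pilot inputs. Its premise is that a single latent space is too restrictive, and that local compatibility is enough.

That premise is supported by experiments, while the theory of SFRL concerns convergence to stationary points. It leaves open whether a sheaf can achieve something that no shared space can. If all edge residuals vanish, the agents of a connected network have the same Gram matrix, and a shared space exists. If the residuals are only small, errors can accumulate around cycles, and a shared space must absorb them somewhere.

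We show that the answer depends sharply on the dimension of the shared space. At the largest latent dimension $d$, the sheaf can win by a factor proportional to the number of agents. Two more coordinates remove the dependence on the size of the network. A constant factor, uniform in $d$, is possible exactly when the number of extra coordinates is $\Omega(d)$.

**Contributions.** *(i)* We define the price of a shared latent space and determine its order in the three regimes above. *(ii)* We construct a random isometric embedding into $\mathbb R^{d+k}$, computed separately by each agent, that preserves every squared Procrustes distance up to $O(\log(2+d/k))$ in expectation. *(iii)* We prove the lower bounds with one explicit family of networks, which can be given the centered, unit-norm representations used in SFRL. *(iv)* We derive consequences for the training objective and for transport beyond the pilots.

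## 2 Related Work

**Pairwise and multi-way alignment.** Generalized Procrustes analysis aligns many configurations in a space of their own dimension (Gower, 1975). Achara et al. (2026) compare it empirically with pairwise alignment of neural representations. Maystre et al. (2025) bound the error for one pair through its Gram matrices. The inequality of Araki and Yamagami (1981) implies that a shared space costs at most a factor $2$ if it has one coordinate per pilot. Our concern is with dimensions close to $d$.

**Synchronization and topology.** The Cheeger inequality of Bandeira et al. (2013) rounds eigenvectors of a connection Laplacian to orthogonal matrices, with a square-root loss. McRae and Boumal (2024) show that noiseless synchronization has no spurious local minima in dimension $d+2$, where the Stiefel manifold becomes simply connected. They compare critical points with the optimum of the same problem, whereas we compare that optimum with unconstrained edge maps. Scoccola and Perea (2023) use Stiefel–Whitney classes as obstructions to dimension reduction. The division into three regimes has a classical analogue for Sobolev maps: walls, logarithmic vortices (Bethuel et al., 1994), and finite-energy projections onto simply connected targets (Hardt and Lin, 1987). Our main task is to obtain the sharp dependence on $d$ and $k$, uniformly over all spectra. A logarithm of the inverse slack also appears in history-independent storage allocation (Berger et al., 2022; Kuszmaul, 2023), a discrete relative of our problem.

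**Borrowed tools.** The construction uses the parallel transport of Kato (1950) and the monotonicity of gradient flows on subspaces (Brockett, 1991). The bound in dimension $d$ uses region growing in the style of Seymour (1995) and Abraham et al. (2007). The lower bounds use Marchaud's inequality and mollification at all scales, as in the degree estimates of Bourgain et al. (2005).

## 3 Framework and Problem Formulation

### 3.1 Agents and the sheaf penalty

Agent $i\in[N]$ holds a pilot matrix $A_i\in\mathbb R^{d_i\times K}$, with $d_i\le d$. The graph is given by symmetric weights $\lambda_{ij}\ge0$. Let $\mathrm{St}(a,b)$ denote the $a\times b$ matrices with orthonormal columns. For $d_i\ge d_j$, the best residual on an edge is

$$
\delta_{ij}^2=\min_{V\in \mathrm{St}(d_i,d_j)}\|A_i-VA_j\|_F^2=\|A_i\|_F^2+\|A_j\|_F^2-2\|A_iA_j^\top\|_* .
$$

Up to normalization, the SFRL gluing penalty with optimal restriction maps is

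$$
\mathcal R_{\rm sh}=\sum_{i<j}\lambda_{ij}\delta_{ij}^2 .
$$

### 3.2 Shared latent spaces

A shared space of dimension $D=d+k\ge d$ gives each agent one isometric embedding. Its optimal penalty is

$$
\mathcal R_D=\min_{U_i\in\mathrm{St}(D,d_i)}\ \sum_{i<j}\lambda_{ij}\|U_iA_i-U_jA_j\|_F^2 .
$$

A receiver decodes with $U_i^\top$, so each term also bounds the transport error $\|A_i-U_i^\top U_jA_j\|_F^2$. Since $U_i^\top U_j$ is a contraction, $\mathcal R_{\rm sh}\le\mathcal R_D$.

Both penalties are continuous in the $A_i$ and unchanged by appending zero rows or columns. In proofs we may therefore take $d_i=d\le K$, and then $\delta$ satisfies the triangle inequality.

**Problem 1 (Price of a shared latent space).** Find the least $\kappa(N,d,D)$ such that $\mathcal R_D\le\kappa(N,d,D)\,\mathcal R_{\rm sh}$ for all $K$, all weights, and all pilot matrices.

### 3.3 Main results

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm.

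**Theorem 1.** *Let $N,d\ge2$.*

1. $cN\le\kappa(N,d,d)\le CN$.
2. $c\log N\le\kappa(N,d,d+1)\le C\log(Nd)$.
3. *For $k\ge2$, $\kappa(N,d,d+k)\le C\log(2+d/k)$. If $N\ge(4\sqrt d)^d$, then also $\kappa(N,d,d+k)\ge c\log(2+d/k)$.*

The upper bound in part 3 follows from a statement that does not involve the graph. Rescale all pilot matrices by a common factor so that $\|A_i\|\le1/2$. For unit-norm pilots, dividing by $2\sqrt K$ suffices.

**Theorem 2.** *Let $d,k\ge2$, and let $W\in\mathbb R^{D\times K}$ be standard Gaussian. Each agent can compute $U_i\in\mathrm{St}(D,d_i)$ from $A_i$ and $W$ alone so that, for every pair $i,j$,*

$$
\mathbb E\|U_iA_i-U_jA_j\|_F^2\le C\log(2+d/k)\,\delta_{ij}^2 .
$$

**Training objective.** Let $J_{\rm sh}(\lambda)$ and $J_D(\lambda)$ be the infima, over the model parameters, of the local losses plus the respective penalty. Applying the definition of $\kappa=\kappa(N,d,D)$ at each parameter value gives, for arbitrary losses and architectures,

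$$
J_{\rm sh}(\lambda)\le J_D(\lambda)\le J_{\rm sh}(\kappa\lambda).
$$

**Beyond the pilots.** Let $V$ attain $\delta_{ij}$. Suppose that test representations $z_i,z_j$ satisfy $\mathbb E z_jz_j^\top\preceq\rho A_jA_j^\top/K$. Write

$$
U_iz_i-U_jz_j=U_i(z_i-Vz_j)+(U_iV-U_j)z_j .
$$

Since $\|(U_iV-U_j)A_j\|_F\le\delta_{ij}+\|U_iA_i-U_jA_j\|_F$, Theorem 2 gives

$$
\mathbb E|U_iz_i-U_jz_j|^2\le2\,\mathbb E|z_i-Vz_j|^2+C\rho\log(2+d/k)\,\delta_{ij}^2/K .
$$

## 4 The Shared-Space Construction

Fix an agent and let $S=(A^\top A)^{1/2}$. This $K\times K$ matrix has rank at most $d$ and does not depend on the agent's latent coordinates. We move a $D$-dimensional subspace through $\mathbb R^D\oplus\mathbb R^K$ until it contains $\operatorname{im}S$, carrying an orthonormal frame along. The final frame supplies the shared coordinates.

### 4.1 Step 1: A Path of Subspaces

Let $L=5\log(2D/k)$. Fix the following smooth functions on $[0,\infty)$:

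- $\chi$ takes values in $[0,1]$, equals $0$ on $[0,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\beta$ takes values in $[0,1]$, equals $1$ on $[0,\frac34]$, and equals $0$ on $[1,\infty)$.
- $p_*$ is nondecreasing, equals $u^2$ on $[0,2]$, and is constant on $[3,\infty)$.

Define $\gamma$ and $q_*$ by

$$
(1+\gamma)^{-1/2}=1-\chi+\chi\,(1+L)^{-1/2},\qquad q_*=\beta e^{-\gamma}.
$$

Then $\gamma=0$ on $[0,\frac12]$, $\gamma=L$ on $[\frac34,\infty)$, and

$$
0\le\gamma\le L,\qquad|\partial_u\gamma|\le C(1+\gamma)^{3/2}.\tag{1}
$$

The path consists of epochs $\ell=1,2,\dots$, each with a time $\tau\in[0,2]$ and two phases:

$$
\begin{aligned}
0\le\tau\le1:&\quad p_\tau=4^{\tau-1}p_*,&&q_\tau(u)=q_*(u/2)\,e^{-\tau\gamma(u)},\\
1\le\tau\le2:&\quad p_\tau=p_*,&&q_\tau(u)=q_1(u)\,[1-(\tau-1)(1-\beta(u))].
\end{aligned}
$$

Note that $q_2=q_*$ and $\max(p_\tau,q_\tau)\ge1/16$. In epoch $\ell$, put $p=p_\tau(2^\ell S)$, $q=q_\tau(2^\ell S)$, and

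$$
n=D-\operatorname{tr}(I-q^2)\in[k,D],\qquad B=[\,-pW^\top,\ \sqrt n\,q\,]\in\mathbb R^{K\times(D+K)} .
$$

Let $P$ be the orthogonal projector onto $\ker B$. Almost surely $W$ is injective on $\operatorname{im}S$. Then $B$ has full row rank at all times, and $P$ has rank $D$.

The path $P$ is continuous between epochs. Indeed, in an eigenbasis of $S$, the only rows of $B$ that change are those with $q=0$, and they are only rescaled.

### 4.2 Step 2: Parallel Transport of the Frame

Initially, $\ker B$ is the graph of $M=S^2W^\top/\sqrt D$. Start from an orthonormal frame of this graph and transport it:

$$
Y_0=\begin{bmatrix}I\\M\end{bmatrix}(I+M^\top M)^{-1/2},\qquad\dot Y=\dot PY .
$$

A dot denotes $\partial_\tau$. The solution satisfies $Y^\top Y=I$, $YY^\top=P$ and $Y^\top\dot Y=0$. Let $Y_\ell$ be the frame after epoch $\ell$, and define $Z_\ell x=Y_\ell^\top(0,x)$.

If a vector $v$ stays in $\ker B$ over a time interval, then $\dot Pv=0$, so $Y^\top v$ is constant there. This has two consequences.

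**(a)** If $x$ lies in the spectral subspace $\{S\ge2^{-\ell}\}$, then $(0,x)\in\ker B$ from the end of epoch $\ell$ onwards. Hence $Z_\ell$ is isometric on this subspace, and every later $Z_{\ell'}$ agrees with it there.

**(b)** If $y\perp W\operatorname{im}S$, then $(y,0)=Y_0y$ lies in $\ker B$ at all times. Hence $Y_\ell y=(y,0)$, and $\operatorname{im}Z_\ell\subseteq W\operatorname{im}S$.

By (a), $Z_\ell S$ is eventually a constant matrix $X$, with $X^\top X=A^\top A$. The agent outputs an isometry $U$ with $UA=X$.

**Discussion.** Each direction is frozen in the epoch matching its singular value, so weak, unstable directions cannot later disturb strong ones. Within an epoch, the profile (1) makes the sensitivity of $P$ to the data $O(1)$ in mean square, at the scale of that epoch. In the first phase, the squared speed of every transported unit vector integrates to $O(L)$. The product of these two bounds gives the factor $L$, and the second phase costs only $O(1)$. App. B contains the proof.

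## 5 Networks That Resist a Shared Space

Fix $1\le r\le d$ and $m\ge3$, and put $\eta=\pi/m$. For $x\in\eta\mathbb Z^r$, let $A(x)\in\mathbb R^{d\times2d}$ be block diagonal with the $1\times2$ blocks $(\cos x_a,\sin x_a)$, where $x_a=0$ for $a>r$. With $J_a=I-2e_ae_a^\top$, we have, for $a\le r$,

$$
A(x+\pi e_a)=J_aA(x),\qquad A(x)A(x)^\top\succeq I,\qquad\|A(x+\eta e_a)-A(x)\|_F\le C\eta.\tag{2}
$$

Place one agent at each point of $\eta\{0,\dots,m-1\}^r$, and connect the agents as a discrete torus with unit weights. Neighbors align to within $C\eta$, but a trip around direction $a$ reflects coordinate $a$. The choices $r=1$, $r=2$ and $r=d$ give the three lower bounds of Theorem 1 (App. D).

**Normalized representations.** The proofs use only (2). For $d\ge3$, they therefore also cover centered, unit-norm pilots, as follows. Take $r\le d-1$, let $A^\circ$ be the first $d-1$ rows of $A$, and form $[A^\circ,-A^\circ]$. Append the positive row that gives every column a large norm $R$. This row is $\pi$-periodic and orthogonal to the others, and its variation tends to zero as $R\to\infty$. Concatenate the result with its negative to center it. Then (2) holds, and dividing by $R$ does not change the ratio of the penalties.

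## 6 Limitations

The bounds are worst-case. On a complete graph with equal weights, aligning everyone to a random agent already gives $\mathcal R_d\le4\mathcal R_{\rm sh}$. The lower bounds concern isometric embeddings and do not cover general linear or nonlinear adapters.

We do not determine the price for every triple $(N,d,D)$. Part 2 is tight for $N\ge d$, and the lower bound in part 3 uses a number of agents that grows faster than exponentially in $d$. Constants are not optimized, and the construction has not been tested numerically.

## 7 Conclusions and Future Work

A sheaf can outperform every shared space of the same dimension by a factor of order $N$. Nevertheless, every well-glued sheaf yields a well-glued shared space with two more coordinates, at a cost of order $\log d$ that cannot be improved in general. The main remaining questions are the price for few agents of very high dimension, and the price when the adapters may have bounded distortion.

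## A Standard Facts

**(F1)** For matrices of equal size, $\|(X^\top X)^{1/2}-(\tilde X^\top\tilde X)^{1/2}\|_F\le\sqrt2\|X-\tilde X\|_F$ (Araki and Yamagami, 1981).

**(F2)** In an eigenbasis of a symmetric matrix $S$, the derivative of $f(S)$ in direction $S'$ has entries $S'_{ab}\,f[s_a,s_b]$, where $f[\cdot,\cdot]$ is the divided difference. If $s\mapsto(f_\ell(s))_\ell$ is $C$-Lipschitz into $\ell^2$, then $\sum_\ell\|f_\ell(S)-f_\ell(\tilde S)\|_F^2\le C^2\|S-\tilde S\|_F^2$, by expansion in the two eigenbases (Bhatia, 1997).

**(F3)** If $\sigma$ is the least singular value of a $(d+k)\times d$ standard Gaussian matrix and $d\ge2$, then

$$
\Pr\big(1/\sigma\ge t\,e\sqrt{d+k}/(k+1)\big)\le t^{-(k+1)}
$$

(Chen and Dongarra, 2005; Halko et al., 2011, Prop. A.3).

**(F4)** By Young's convolution inequality, $\sum_{\ell\ge0}4^{-\ell}\big(\sum_{\ell'\le\ell}a_{\ell'}\big)^2\le4\sum_{\ell\ge0}4^{-\ell}a_\ell^2$.

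## B Proof of Theorem 2

### B.1 Combining the scales

Let $0\preceq S\preceq I/2$. Call a sequence of contractions $(Z_\ell)$ a *chain for $S$* if $Z_{\ell'}=Z_\ell$ on $\{S\ge2^{-\ell}\}$ whenever $\ell'\ge\ell$. Its *limit* $Z$ is the eventual value on $\operatorname{im}S$, extended by zero on $\ker S$.

**Lemma B.1.** *Chains for $S$ and $\tilde S$ satisfy*

$$
\|(Z-\tilde Z)S\|_F^2\le C\|S-\tilde S\|_F^2+C\sum_\ell4^{-\ell}\|Z_\ell-\tilde Z_\ell\|_F^2 .
$$

*Proof.* Let $\Pi_\ell$ project onto $\{2^{-\ell}\le S<2^{1-\ell}\}$, and let $Q_\ell$ project onto $\{\tilde S<2^{-\ell-1}\}$. Then

$$
(Z-\tilde Z)\Pi_\ell=(Z_{\ell+1}-\tilde Z_{\ell+1})\Pi_\ell+(\tilde Z_{\ell+1}-\tilde Z)Q_\ell\Pi_\ell .
$$

Eigenvectors satisfy $\tilde v^\top(S-\tilde S)v=(s-\tilde s)\tilde v^\top v$. Thus $\|Q_\ell\Pi_\ell\|_F\le2^{\ell+1}\|(S-\tilde S)\Pi_\ell\|_F$, and

$$
\|(Z-\tilde Z)S\Pi_\ell\|_F\le2^{1-\ell}\|Z_{\ell+1}-\tilde Z_{\ell+1}\|_F+8\|(S-\tilde S)\Pi_\ell\|_F .
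$$

Square and sum over $\ell$. ∎

Take two agents $A,\tilde A$ at Procrustes distance $\delta$. We have $X-\tilde X=(Z-\tilde Z)S+\tilde Z(S-\tilde S)$. By (F1) and Lemma B.1, it suffices to prove

$$
\sum_{\ell\ge0}4^{-\ell}\,\mathbb E\|Y_\ell-\tilde Y_\ell\|_F^2\le CL\delta^2.\tag{3}
$$

Each $Y_\ell$ is continuous at every $S$ on whose image $W$ is injective. By Fatou's lemma, we may assume that both matrices have rank $d$.

Apply the optimal orthogonal map to $\tilde A$, so that $\|A-\tilde A\|_F=\delta$ and $A\tilde A^\top\succeq0$. Then $A(t)=(1-t)A+t\tilde A$ has rank $d$ on $[0,1]$. Hence $S(t)$ is smooth, and $\|S'\|_F\le\sqrt2\,\delta$, where a prime denotes $\partial_t$.

The matrices $W$ that annihilate a nonzero vector of some $\operatorname{im}S(t)$ form a set of dimension at most $1+(d-1)+(DK-D)<DK$. So, almost surely, $P$ and $Y$ are smooth in $(t,\tau)$ on each phase.

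Let $B^+=B^\top(BB^\top)^{-1}$. For either derivative $\partial$, differentiating $BP=0$ and $P^2=P$ gives

$$
(\partial P)P=-B^+(\partial B)P,\qquad\|\partial P\|=\|(\partial P)P\|,\qquad\|\partial P\|_F^2=2\|(\partial P)P\|_F^2.\tag{4}
$$

### B.2 Sensitivity of the subspaces

Fix $t$. In epoch $\ell$, put $\varepsilon_\tau^2=\|p'\|_F^2+\|q'\|_F^2$. This quantity is deterministic.

**Lemma B.2.** *There are numbers $b_\ell\ge0$ with $\sum_\ell b_\ell^2\le C\delta^2$ such that, in epoch $\ell$,*

$$
\int_0^1\varepsilon_\tau^2\,d\tau+\sup_{1\le\tau\le2}\varepsilon_\tau^2\le4^\ell b_\ell^2 .
$$

*Proof.* By (1),

$$
|\partial_u\gamma|e^{-\gamma}\le C,\qquad\int_0^1\tau^2|\partial_u\gamma|^2e^{-2\tau\gamma}\,d\tau\le C .
$$

So the derivative of $u\mapsto(p_\tau(u),q_\tau(u))$ has norm at most $Cu\,\mathbf 1_{u\le3}$. This holds in $L^2([0,1],d\tau)$, and also for each fixed $\tau\in[1,2]$.

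In either norm, the divided difference at $u_a,u_b$ is therefore at most $C\min(\bar u,1/\bar u)$, where $\bar u=\max(u_a,u_b)$. Apply (F2) with $u_a=2^\ell s_a$, and use $\sum_\ell\min(2^\ell s,2^{-\ell}/s)^2\le C$. ∎

Write $\hat q=\sqrt n\,q$, and let $\Pi$ project onto $\operatorname{im}S$. Since $q_\tau=1$ near zero, $n'=2\operatorname{tr}(\Pi qq')$. Also $\|q\Pi\|_F^2=n-k$. Hence $|n'|\le2\sqrt n\|q'\|_F$, and

$$
\|\hat q'\Pi\|_F\le2\sqrt n\,\|q'\|_F.\tag{5}
$$

Let $R$ and $R_K$ be the diagonal blocks of $P$ on $\mathbb R^D$ and $\mathbb R^K$. Since $\ker B\subseteq\mathbb R^D\oplus\operatorname{im}S$, we have $R_K\preceq\Pi$.

**Lemma B.3.** *At every time, $\mathbb E\|P'\|_F^2\le C\varepsilon_\tau^2$.*

*Proof.* Work in an eigenbasis of $S$, with the $d$ positive eigenvalues first. The columns $g_a$ of $W$ are independent standard Gaussian vectors. Put $\Xi=(BB^\top)^{-1}$ and $\Gamma=W^\top RW$. By (4),

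$$
\|P'\|_F^2\le4\operatorname{tr}(\Xi p'\Gamma p')+4\operatorname{tr}(\Xi\hat q'\Pi\hat q').\tag{6}
$$

**(i) Deleting a row.** Define $R_a$ as $R$, but with row $a$ of $B$ deleted. It is independent of $g_a$. Put

$$
\nu=\operatorname{tr}R,\qquad\nu_a=\operatorname{tr}R_a,\qquad\xi_a=g_a^\top R_ag_a .
$$

Deleting a row adds a rank-one projector to $P$. So $R\preceq R_a\preceq I$, $\nu\le\nu_a\le\nu+1$, and $\Gamma_{aa}\le\xi_a$.

The matrix $R$ is the identity on the orthogonal complement of $g_1,\dots,g_d$, so $\nu\ge k$. Likewise, $\nu_a\ge k+1\ge3$ for $a\le d$. For such $a$, the eigenvalue vector of $R_a/\nu_a$ is thus a convex combination of vectors with three entries $1/3$ and all others zero. Convexity and $\mathbb E[1/\chi_3^2]=1$ give

$$
\mathbb E[1/\xi_a\mid (g_b)_{b\ne a}]\le3/\nu_a\qquad(a\le d).\tag{7}
$$

The number $1/\Xi_{aa}$ is the squared distance from row $a$ to the span of the other rows, which equals $nq_a^2+p_a^2\xi_a$. Hence $\Xi_{aa}=1/n$ for $a>d$, and

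$$
\frac c{n+\xi_a}\le\Xi_{aa}\le C\Big(\frac1n+\frac1{\xi_a}\Big)\qquad(a\le d).\tag{8}
$$

**(ii) Comparing $\nu$ with $n$.** From $R_K=I-\hat q\Xi\hat q$ and $\operatorname{tr}P=D$,

$$
\nu=k+n\sum_{a\le d}q_a^2\,\Xi_{aa}.\tag{9}
$$

By (8), Jensen's inequality in $g_a$, and $\nu\le\nu_a\le2\nu$,

$$
\mathbb E\frac{\Xi_{aa}}\nu\ge c\,\mathbb E\frac1{\nu_a(n+\nu_a)}\ge c\,\mathbb E\frac1{\nu(n+\nu)} .
$$

Divide (9) by $\nu$, take expectations, and use $\sum_{a\le d}q_a^2=n-k$. This gives

$$
1\ge c\,\mathbb E\frac{n^2}{\nu(n+\nu)}\ge c\Big(\mathbb E\frac n\nu-1\Big).
$$

Thus $\mathbb E[1/\nu]\le C/n$, and (7)–(8) give $\mathbb E\Xi_{aa}\le C/n$. Then (9) gives $\mathbb E\nu\le Cn$, so $\mathbb E\xi_b\le Cn$ for all $b$.

For $a\le d$ and $b\ne a$, define $R_{ab}$ by deleting both rows. We have $\xi_b\le g_b^\top R_{ab}g_b$ and $\operatorname{tr}R_{ab}\le2\nu_a$. Integrating over $g_a$ by (7), and then over $g_b$, gives $\mathbb E[\xi_b/\xi_a]\le6$. This bound is trivial for $b=a$. Therefore

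$$
\mathbb E\Xi_{aa}\le C/n,\qquad\mathbb E[\Xi_{aa}\Gamma_{bb}]\le C\qquad\text{for all }a,b.\tag{10}
$$

**(iii) Sign symmetry.** Changing the signs of columns of $W$ conjugates $\Xi$ and $\Gamma$ by the same diagonal sign matrix. So $\mathbb E\Xi$ is diagonal. By (5) and (10), the second term of (6) has expectation at most $C\|q'\|_F^2$.

In the first term, only paired indices survive:

$$
\mathbb E\operatorname{tr}(\Xi p'\Gamma p')=\sum_{a\ne b}(p'_{ab})^2\,\mathbb E[\Xi_{aa}\Gamma_{bb}+\Xi_{ab}\Gamma_{ab}]+\sum_{a,b}p'_{aa}p'_{bb}\,\mathbb E[\Xi_{ab}\Gamma_{ab}].
$$

The identity $BP=0$ gives $p\Gamma p=\hat qR_K\hat q=\hat q^2-\hat q^2\Xi\hat q^2$. Hence $\Xi_{ab}\Gamma_{ab}\le0$ for $a\ne b$. This includes the case $p_ap_b=0$, where $\Xi_{ab}=0$.

The entrywise product $G=\Xi\circ\Gamma$ is therefore positive semidefinite with nonpositive off-diagonal entries. Testing positivity on the vector $(|x_a|)_a$ shows that $x^\top Gx\le2\sum_aG_{aa}x_a^2$ for every $x$. By (10), the displayed expectation is at most $C\|p'\|_F^2$. ∎

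### B.3 Sensitivity of the frame

**Lemma B.4.** *In each epoch, $\int_0^1\dot Y^\top\dot Y\,d\tau\preceq3L\,I$.*

*Proof.* In the first phase, $\dot B=BH$, where

$$
H=(\log4)I_D\oplus\big(\tfrac12(\partial_\tau\log n)\,I_K-\gamma(2^\ell S)\big).
$$

By (4), $\dot Y=-(I-P)HY$. Hence

$$
\partial_\tau(Y^\top HY)=-2\dot Y^\top\dot Y+Y^\top\dot HY .
$$

As a function of $\tau$, $n$ is a nonnegative combination of exponentials with rates in $[-2L,0]$. So $\log n$ is convex, with slope in $[-2L,0]$. It follows that $\|H\|\le2L$ and $\int_0^1\|\dot H\|\,d\tau\le L$. Integrate the identity. ∎

Put $\Omega=Y^\top Y'$, so that $Y'=P'Y+Y\Omega$. Let $\Omega_\ell$ be its value after epoch $\ell$.

**Lemma B.5.** $\mathbb E\|\Omega_\ell-\Omega_{\ell-1}\|_F^2\le CL\,4^\ell b_\ell^2$.

*Proof.* Differentiating $Y^\top\dot Y=0$ in $t$ gives

$$
\dot\Omega=\dot Y^\top Y'-Y'^\top\dot Y=\dot Y^\top P'Y-Y^\top P'\dot Y.\tag{11}
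$$

**(i) First phase.** By Cauchy–Schwarz and Lemma B.4,

$$
\Big\|\int_0^1\dot\Omega\,d\tau\Big\|_F^2\le4\Big\|\int_0^1\dot Y^\top\dot Y\,d\tau\Big\|\int_0^1\|P'\|_F^2\,d\tau\le12L\int_0^1\|P'\|_F^2\,d\tau .
$$

Lemmas B.2 and B.3 bound the expectation by $CL4^\ell b_\ell^2$.

**(ii) Second phase.** Let $\zeta=\sqrt D\,\|B^+\|$, and let $\sigma$ be the least singular value of $W$ on $\operatorname{im}S$. Then

$$
BB^\top\succeq\sigma^2p^2+kq^2\succeq c\min(\sigma^2,k)I .
$$

Since $k+1\ge3$, (F3) gives $\|\zeta\|_{L^{11/4}}\le CD/k$. By (4) and (5),

$$
\|P'\|_F\le C\zeta\omega,\qquad\omega=\|p'W^\top\|_F/\sqrt D+\|q'\|_F .
$$

Gaussian moments give $\|\omega\|_{L^{22}}\le C\varepsilon_\tau$.

We bound $\|\dot P\|$ in two ways. First, $\dot q_a\ne0$ only where $\gamma=L$, and there $q_a,|\dot q_a|\le e^{-L}$. So $|\dot n|\le2de^{-2L}\le2ne^{-L}$. This gives $\|\dot B\|\le2\sqrt De^{-L}$, and hence $\|\dot P\|\le2\zeta e^{-L}$.

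Second, $|\dot q_a|\le q_a/(2-\tau)$. Thus $\dot B=BH$ for some $H$ with $\|H\|\le2/(2-\tau)$, and hence $\|\dot P\|\le2/(2-\tau)$.

Combining the two, $\|\dot P\|\le2(\zeta e^{-L})^{1/4}(2-\tau)^{-3/4}$. Now (11) and Hölder's inequality give

$$
\big(\mathbb E\|\dot\Omega\|_F^2\big)^{1/2}\le\frac{Ce^{-L/4}}{(2-\tau)^{3/4}}\,\|\zeta\|_{L^{11/4}}^{5/4}\,\|\omega\|_{L^{22}}\le\frac{C\varepsilon_\tau}{(2-\tau)^{3/4}},
$$

by the choice of $L$. The right side has integral at most $C2^\ell b_\ell$ over $[1,2]$. ∎

*Proof of Theorem 2.* The frame $Y_0$ is the polar factor of a matrix whose singular values are at least $1$. So $\|\Omega_0\|_F\le\|Y_0'\|_F\le C\|M'\|_F$, and

$$
\mathbb E\|M'\|_F^2=\|(S^2)'\|_F^2\le2\delta^2 .
$$

Set $b_0=\delta$. Lemmas B.2, B.3 and B.5 give

$$
\big(\mathbb E\|Y_\ell'\|_F^2\big)^{1/2}\le C\sqrt L\sum_{\ell'\le\ell}2^{\ell'}b_{\ell'} .
$$

By (F4), $\sum_\ell4^{-\ell}\,\mathbb E\|Y_\ell'\|_F^2\le CL\delta^2$ for every $t$. Integrating over $t\in[0,1]$ proves (3). Finally, $L\le C\log(2+d/k)$. ∎

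## C Upper Bounds in Dimensions $d+1$ and $d$

### C.1 One extra dimension

By continuity and scaling, assume that all $A_i$ have rank $d$ and norm at most $1/4$. Run the construction with $k=2$, obtaining $X_i\in\mathbb R^{(d+2)\times K}$. We remove one random direction.

**Construction.** For one agent, let $T=(XX^\top)^{1/2}$. Let $\sigma$ be its least positive eigenvalue, which is also that of $S$. Let $\Pi_0$ project onto $\ker T$. By (b) in Sec. 4.2, $\ker T=(W\operatorname{im}S)^\perp$.

Let $\phi$ equal $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and be linear in between. Draw a common $w\sim\mathcal N(0,I_{d+2})$. With $\mathrm u(v)=v/|v|$, define

$$
\theta_\ell=\phi(2^{\ell+1}\sigma),\qquad w_\ell=\mathrm u\big(\theta_\ell\,\mathrm u(\phi(2^\ell T)w)+(1-\theta_\ell)\,\mathrm u(\Pi_0w)\big).
$$

All vectors here have the form $f(T)w$ with $f\ge0$, so their inner products are nonnegative. In particular, the convex combination has norm at least $1/\sqrt2$. Also, $w_0=\mathrm u(w)$ for every agent.

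For unit vectors with $a^\top b\ge0$, the rotation

$$
O(a,b)=I-\frac{(a+b)(a+b)^\top}{1+a^\top b}+2ba^\top
$$

maps $a$ to $b$ and fixes $\{a,b\}^\perp$. It is $C$-Lipschitz in $(a,b)$ for the Frobenius norm. Put $Z_\ell=O(w_1,w_0)\cdots O(w_\ell,w_{\ell-1})$, so that $Z_\ell w_\ell=w_0$.

For $\ell'\ge\ell$, the vector $w_{\ell'}$ is orthogonal to $\{T\ge2^{-\ell}\}$. So $(Z_\ell)$ is a chain for $T$, and its limit maps $\operatorname{im}T$ isometrically into $w^\perp\cong\mathbb R^{d+1}$. The agent outputs $ZX$.

**Error.** For two agents, $\|(Z-\tilde Z)X\|_F=\|(Z-\tilde Z)T\|_F$. Lemma B.1, (F1) and (F4) give

$$
\|ZX-\tilde Z\tilde X\|_F^2\le C\|X-\tilde X\|_F^2+C\sum_\ell4^{-\ell}|w_\ell-\tilde w_\ell|^2 .
$$

Since $|\mathrm u(v)-\mathrm u(\tilde v)|\le2|v-\tilde v|/|v|$,

$$
c\,|w_\ell-\tilde w_\ell|\le|\theta_\ell-\tilde\theta_\ell|+\mathbf 1_{\theta_\ell>0}\frac{|(\phi(2^\ell T)-\phi(2^\ell\tilde T))w|}{|\phi(2^\ell T)w|}+\mathbf 1_{\theta_\ell<1}\frac{|(\Pi_0-\tilde\Pi_0)w|}{|\Pi_0w|}.\tag{12}
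$$

If $\theta_\ell>0$, then $\phi(2^\ell T)$ has at least three eigenvalues equal to $1$. The second term of (12) then has mean square at most $\|\phi(2^\ell T)-\phi(2^\ell\tilde T)\|_F^2$ over $w$. The map $s\mapsto(2^{-\ell}\phi(2^\ell s))_\ell$ is $2$-Lipschitz into $\ell^2$. By (F2) and $|\sigma-\tilde\sigma|\le\|T-\tilde T\|$, the first two terms contribute at most $C\|T-\tilde T\|_F^2$ to the weighted sum.

For the third term, let $\mathcal G$ be the event that $|\Pi_0w|^2\ge1/N$ for all $N$ agents. Since $\Pr(\chi_2^2\le x)\le x/2$, we have $\Pr(\mathcal G)\ge1/2$. Moreover,

$$
\mathbb E[1/\chi_2^2;\ \chi_2^2\ge1/N]\le C\log N,\qquad\sum_\ell4^{-\ell}\mathbf 1_{\theta_\ell<1}\le C\sigma^2 .
$$

Therefore

$$
\mathbb E_w\big[\mathbf 1_{\mathcal G}\|ZX-\tilde Z\tilde X\|_F^2\big]\le C\|X-\tilde X\|_F^2+C\sigma^2\|\Pi_0-\tilde\Pi_0\|_F^2\log N.\tag{13}
$$

To average over $W$, join $\operatorname{im}S$ to $\operatorname{im}\tilde S$ by rotating through their principal angles. This gives orthonormal frames $Q(t)$ with $Q^\top Q'=0$ and

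$$
\|Q'\|_F\le\tfrac\pi2\|(I-\tilde\Pi)\Pi\|_F\le C\delta/\sigma .
$$

The matrix $G=WQ$ almost surely has full rank for all $t$, by the dimension count in App. B.1. At each $t$, it is independent of $G'=WQ'$, and $\mathbb E(G^\top G)^{-1}=I$ because $k=2$. Hence

$$
\mathbb E\|\Pi_0'\|_F^2=2\,\mathbb E\|\Pi_0G'G^+\|_F^2=4\|Q'\|_F^2 .
$$

So $\sigma^2\,\mathbb E\|\Pi_0-\tilde\Pi_0\|_F^2\le C\delta^2$. With Theorem 2, the expectation of (13) is at most $C\log(Nd)\,\delta^2$. Summing with the weights $\lambda_{ij}$ and conditioning on $\mathcal G$ proves $\kappa(N,d,d+1)\le C\log(Nd)$. ∎

### C.2 No extra dimension

By continuity and scaling, assume that all $\delta_{ij}>0$ for $i\ne j$, and that $\mathcal R_{\rm sh}=1$. For a set $\mathcal C$ of agents, put

$$
v(\mathcal C)=\frac{|\mathcal C|}N+\sum_{\{i,j\}\subseteq\mathcal C}\lambda_{ij}\delta_{ij}^2 .
$$

**Lemma C.1.** *A set $\mathcal C$ of diameter $\Delta>0$ has a partition into nonempty sets $\mathcal C',\mathcal C''$ with*

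$$
\Delta^2\sum_{i\in\mathcal C',\,j\in\mathcal C''}\lambda_{ij}\le\frac{\pi^2N}8\big(v(\mathcal C)^2-v(\mathcal C')^2-v(\mathcal C'')^2\big).
$$

*Proof.* Sort $\mathcal C$ by distance from one endpoint of a diameter. The consecutive gaps $g_l$ sum to $\Delta$. Let $\Lambda_l$ be the total weight of the pairs in $\mathcal C$ that cross gap $l$.

For each pair, $\delta_{ij}^2$ is at least the sum of $g_l^2$ over the gaps it crosses. Distribute $\lambda_{ij}\delta_{ij}^2$ among these gaps, giving each at least $\lambda_{ij}g_l^2$. Gap $l$ receives a total $a_l\ge\Lambda_lg_l^2$.

With $v=v(\mathcal C)$, divide $[0,v]$ into consecutive intervals of lengths $1/N,a_1,1/N,a_2,\dots,1/N$. Let $z_l$ be the midpoint of the interval of $a_l$. Cutting at gap $l$ gives $v(\mathcal C')\le z_l$ and $v(\mathcal C'')\le v-z_l$.

The intervals centered at $z_l$ with lengths $a_l+1/N\ge2g_l\sqrt{\Lambda_l/N}$ have disjoint interiors. By convexity of the integrand,

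$$
\sum_l\frac{2g_l\sqrt{\Lambda_l/N}}{\sqrt{z_l(v-z_l)}}\le\int_0^v\frac{dz}{\sqrt{z(v-z)}}=\pi .
$$

So some $l$ satisfies $\Delta^2\Lambda_l\le\frac{\pi^2N}4z_l(v-z_l)$. Finally, $2z_l(v-z_l)=v^2-z_l^2-(v-z_l)^2$. ∎

Apply the lemma recursively, and let $\Delta_{ij}\ge\delta_{ij}$ be the diameter of the smallest cluster containing $i$ and $j$. This is an ultrametric. Since $v([N])=2$, telescoping gives $\sum_{i<j}\lambda_{ij}\Delta_{ij}^2\le\pi^2N/2$.

For $\ell\in\mathbb Z$, let $c_\ell(i)$ be the least index within $\Delta$-distance $2^\ell$ of $i$. Join $c_{\ell-1}(i)$ to $c_\ell(i)$ whenever they differ. Every agent except the first has exactly one smaller neighbor, so this is a tree.

The path from $i$ to $c_\ell(i)$ has $\delta$-length at most $2^{\ell+1}$. Hence $i$ and $j$ are at tree distance at most $8\Delta_{ij}$. Choose $U_i\in\mathrm O(d)$ successively so that every tree edge is optimally aligned. Then $\|U_iA_i-U_jA_j\|_F\le8\Delta_{ij}$, and $\kappa(N,d,d)\le32\pi^2N$. ∎

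## D Lower Bounds

The price is at least $1$ and nondecreasing in $N$, so small parameter values can be absorbed into $c$.

Take the network of Sec. 5 and embeddings attaining $\mathcal R_D$. Extend them to $\eta\mathbb Z^r$ by

$$
U(x+\pi e_a)=U(x)J_a,\tag{14}
$$

and then to $\mathbb R^r$ as a function constant on grid cells. Let $\nabla_vU(x)=U(x+v)-U(x)$. Write $\|f\|_s^s$ for the sum of the $s$-th powers of the singular values of $f$, averaged over $x\in[0,2\pi)^r$ and, when it appears, over $z\sim\mathcal N(0,I_r)$.

The product $UA$ is $\pi$-periodic on the grid. By (2), at grid points,

$$
\|\nabla_{\eta e_a}U\|_F\le\|(\nabla_{\eta e_a}U)A\|_F\le\|\nabla_{\eta e_a}(UA)\|_F+C\eta .
$$

Since $\mathcal R_{\rm sh}\le Cm^rr\eta^2$, it follows that

$$
\mathcal D:=\eta^{-2}\sum_{a\le r}\|\nabla_{\eta e_a}U\|_2^2\le Cr\,\kappa(m^r,d,D).\tag{15}
$$

### D.1 Dimension $d$

Take $r=1$ and $m=N$. By (14), $\det U$ changes sign along some edge in each period. Orthogonal matrices of opposite determinants are at distance at least $2$. Hence $\mathcal D\ge4/(N\eta^2)=4N/\pi^2$, and (15) gives $\kappa(N,d,d)\ge cN$. ∎

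### D.2 Smoothing at all scales

For $h>0$, define

$$
F(x)=\mathbb E\,U(x+hz),\qquad\Theta_h=I-F^\top F,\qquad\tilde\Theta_h=I-FF^\top .
$$

The function $F$ is smooth, takes values in the contractions, and satisfies (14). Since $\partial_aF=h^{-1}\mathbb E[z_aU(x+hz)]$, Bessel's inequality gives

$$
\sum_a\partial_aF^\top\partial_aF\preceq h^{-2}I,\qquad\sum_a\partial_aF\,\partial_aF^\top\preceq h^{-2}I.\tag{16}
$$

**Lemma D.1.** *With $h_\ell=2^\ell\eta$, we have $\sum_{\ell\ge0}h_\ell^{-2}\|\Theta_{h_\ell}\|_2^2\le C\mathcal D$.*

*Proof.* Plancherel's theorem and $1-e^{-\sum t_a}\le\sum(1-e^{-t_a})$ give the first inequality in

$$
\|\nabla_{\eta z}U\|_2^2\le\sum_a\|\nabla_{\eta z_ae_a}U\|_2^2\le4\eta^2\mathcal D .
$$

The second holds because a shift by $\eta z_a$ crosses at most $|z_a|+1$ cell boundaries.

The parallelogram law reads $\|\nabla_v^2U\|_2^2=4\|\nabla_vU\|_2^2-\|\nabla_{2v}U\|_2^2$. Telescoping gives

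$$
\sum_\ell h_\ell^{-2}\|\nabla^2_{h_\ell z}U\|_2^2\le16\mathcal D .
$$

Second differences have operator norm at most $4$, so also $\sum_\ell h_\ell^{-2}\|\nabla^2_{h_\ell z}U\|_4^4\le C\mathcal D$.

Put $\alpha_\ell=h_\ell^{-1/2}\|\nabla_{h_\ell z}U\|_4$. This sequence has finite $\ell^4$ norm because $U$ is bounded. From $2\nabla_v=\nabla_{2v}-\nabla_v^2$,

$$
\alpha_\ell\le2^{-1/2}\alpha_{\ell+1}+\tfrac12h_\ell^{-1/2}\|\nabla^2_{h_\ell z}U\|_4 .
$$

Taking $\ell^4$ norms gives $\sum_\ell\alpha_\ell^4\le C\mathcal D$.

Finally, $\Theta_h(x)$ is the matrix variance of $U(x+hz)$. Hence $0\preceq\Theta_h\preceq\mathbb E[(\nabla_{hz}U)^\top\nabla_{hz}U]$, and $\|\Theta_h\|_2^2\le\|\nabla_{hz}U\|_4^4$. ∎

### D.3 Dimension $d+1$

Take $r=2$ and $m=\lfloor\sqrt N\rfloor$. By (14), $F$ defines a bundle map over the torus $\mathbb R^2/\pi\mathbb Z^2$. Its source is the sum of the two Möbius line bundles and a trivial bundle of rank $d-2$. Its target is trivial of rank $d+1$.

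Suppose that $F$ were everywhere injective. Let $\mathsf a,\mathsf b$ be the standard generators of the first mod 2 cohomology of the torus. By the Whitney product formula (Milnor and Stasheff, 1974), the complementary line bundle would have total Stiefel–Whitney class

$$
[(1+\mathsf a)(1+\mathsf b)]^{-1}=1+\mathsf a+\mathsf b+\mathsf{ab}.
$$

This is impossible, because $\mathsf{ab}\ne0$ and a line bundle has no class in degree two.

So $F(x_0)v=0$ for some $x_0$ and some unit vector $v$. By (16), $|F(x)v|\le1/2$ whenever $|x-x_0|\le h/2$. Thus $\|\Theta_h\|_2^2\ge ch^2$ for every $h\le\pi$. At least $\log_2m$ of the scales $h_\ell$ lie in this range. Lemma D.1 and (15) give $\kappa(N,d,d+1)\ge c\log N$. ∎

### D.4 Dimension $d+k$

Here we need each of the $r$ reflections to contribute separately at each scale.

**Lemma D.2.** *Let $F(t)$, $t\in[0,\pi]$, be a smooth path of $D\times d$ contractions with $F(\pi)=F(0)J_a$. Put $\Theta=I-F^\top F$, $\tilde\Theta=I-FF^\top$ and $\mu=\|\dot F\Theta\|_F+\|\tilde\Theta\dot F\|_F$, where a dot now denotes $\partial_t$. Then*

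$$
1\le|\Theta(0)e_a|+\tfrac52\int_0^\pi\mu\,dt .
$$

*Proof.* Let $\Omega=\frac12(\dot F^\top F-F^\top\dot F)$. Solve $\dot O=\Omega O$ with $O(0)=I$, so that $O(t)\in\mathrm{SO}(d)$. Since $\Theta F^\top=F^\top\tilde\Theta$, we have $\|\Theta\Omega\|_F\le\mu/2$ and $\|\Theta\dot\Theta\|_F\le\mu$.

Put $G=F(I+\Theta/2)=(I+\tilde\Theta/2)F$. Using $\frac12\dot\Theta+\Omega=-F^\top\dot F$, we obtain

$$
\dot G+G\Omega=\tilde\Theta\dot F+\tfrac12\dot F\Theta+\tfrac12F\Theta\Omega .
$$

Therefore

$$
\|\partial_t(GO)\|_F\le\tfrac54\mu,\qquad\|\partial_t(\Theta^2O)\|_F\le\tfrac52\mu .
$$

The orthogonal matrix $J_aO(\pi)$ has determinant $-1$, so $J_aO(\pi)v=-v$ for some unit vector $v$. Also, $G(\pi)=G(0)J_a$ and $\Theta(\pi)=J_a\Theta(0)J_a$.

Let $\bar\mu=\int_0^\pi\mu\,dt$. Integrating the two derivative bounds and applying the result to $v$ gives, at $t=0$,

$$
2|Gv|\le\tfrac54\bar\mu,\qquad|(I+J_a)\Theta^2v|\le\tfrac52\bar\mu .
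$$

Hence $|Fv|\le|Gv|\le\frac58\bar\mu$. Since $I+J_a=2(I-e_ae_a^\top)$, also $|\Theta^2v|\le|\Theta e_a|+\frac54\bar\mu$. The identity $v=\Theta^2v+(I+\Theta)F^\top Fv$ completes the proof. ∎

Apply Lemma D.2 to $t\mapsto F(x+te_a)$. Square, sum over $a\le r$, and average over $x$. By (16),

$$
cr\le\|\Theta_h\|_2^2+h^{-2}\big(\|\Theta_h\|_2^2+\|\tilde\Theta_h\|_2^2\big).
$$

The spectrum of $\tilde\Theta_h$ is that of $\Theta_h$ together with $k$ more eigenvalues equal to $1$. So, for $h\le1$,

$$
crh^2\le3\|\Theta_h\|_2^2+k .
$$

Thus $h^{-2}\|\Theta_h\|_2^2\ge cr$ whenever $C\sqrt{k/r}\le h\le1$. For $m=\lceil\pi\sqrt d\,\rceil\le4\sqrt d$, at least $\frac12\log_2(r/k)-C$ of the scales $h_\ell$ lie in this range. Lemma D.1 and (15) give

$$
\kappa(m^r,d,d+k)\ge c\log(r/k)-C .
$$

Take $r=d$, or $r=d-1$ for normalized representations. Together with $\kappa\ge1$, this gives $\kappa(N,d,d+k)\ge c\log(2+d/k)$ for $N\ge(4\sqrt d)^d$, and completes the proof of Theorem 1. ∎
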